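# A Short Convergence Proof for a Predictor-Corrector Smoothing Method for Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engelke and Kanzow proposed a predictor-corrector smoothing method for linear programs whose constraint matrix has full row rank. They proved that, in an infinite run, the smoothing parameter tends to zero whenever the iterates have an accumulation point. We derive this theorem from an explicit bound for a single iteration, which takes little more than the triangle inequality. The same calculation shows that the method is well-defined. We also give short proofs that the iterates are bounded under strict feasibility, and that the smoothing parameter converges globally linearly and locally quadratically if the primal-dual solution is unique.

**Key Words.** Linear programs, smoothing method, stepsize bound, global convergence, quadratic convergence.

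## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$, $c\in\mathbb R^n$. Solving the linear program

$$\min c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0\tag{1}$$

together with its dual amounts to solving the optimality conditions

$$A^T\lambda+s=c,\qquad Ax=b,\qquad x\ge0,\quad s\ge0,\quad x^Ts=0.\tag{2}$$

Smoothing methods replace the last three conditions by a smooth equation that depends on a parameter $\tau>0$. They take Newton steps while driving $\tau$ to zero.

We study the method of Engelke and Kanzow [5], which extends one by Burke and Xu [1]. Its main convergence theorem [5, Theorem 3.3] states that $\tau_k\to0$ if the iterates have an accumulation point. The proof in [5], in the spirit of Tseng [12], analyzes a hypothetical limit with $\tau>0$. It extracts convergent subsequences of iterates and centering parameters, and identifies the limit of the Newton directions. It then passes to the limit in the rejected line search test twice, first to obtain differentiability of the residual norm and then in a difference quotient. Nonsingularity of the Newton systems and finiteness of the line search require separate arguments.

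We replace all of these steps by one estimate, Lemma 2.2. Since the primal and dual directions are orthogonal, their sum and their difference have the same length. The Newton equation expresses the sum as a contraction of the difference plus a term of size $O(\tau)$. The triangle inequality therefore bounds the difference, and an explicit stepsize follows. The complete proof of the main theorem consists of Lemmas 2.2 and 2.3 and the few lines after Theorem 3.3. It uses no compactness argument and quotes no result from the literature.

The ingredients have precedents. Burke and Xu [1] obtain stepsize bounds from a second-order estimate and an *assumed* uniform bound on the inverse Jacobians; see also Hien and Chua [6]. Explicit complexity bounds for other smoothing methods are due to Burke and Xu [2] for $P$-matrix problems, to Hotta, Inaba and Yoshise [7] for strictly feasible monotone problems, and to Dai, Diao, Liu and Zhang [4] for symmetric cone programs under Slater's condition. None of these hypotheses is available in the theorem considered here. The passage to sums and differences goes back to Minty [10], and the contraction argument is familiar from absolute value equations [9]. Our contribution is to combine these devices so that no regularity assumption is needed.

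Section 2 states the algorithm and proves the basic estimate. Section 3 proves all the convergence results of [5], under the same numbers. For the rate of convergence, whose proof is omitted in [5], we need only one of the three hypotheses made there, namely uniqueness of the solution of (2). As a by-product, we show that an infinite run has $\tau_k\to0$ exactly when (2) is solvable. Section 4 contains some final comments.

We write $w=(x,\lambda,s)$, and $\|\cdot\|$ is the Euclidean norm. Products, quotients, roots, absolute values and inequalities of vectors are taken componentwise. A scalar added to a vector is added to each component. A point $w$ is *feasible* if it satisfies the linear equations in (2) and $x,s\ge0$. It is *strictly feasible* if in addition $x,s>0$.

## 2 Description of Algorithm

For $x,s\in\mathbb R^n$ and $\tau\ge0$, put

$$y:=x-s,\qquad r:=\sqrt{y^2+4\tau^2},\qquad \phi=\phi(x,s,\tau):=x+s-r.\tag{3}$$

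This is the Chen-Harker-Kanzow-Smale function [3, 8, 11]. Since $\phi(x,s,0)=2\min\{x,s\}$, the last three conditions in (2) are equivalent to $\phi(x,s,0)=0$. For a fixed $\beta>0$, the iterates are kept in the neighbourhood

$$\mathcal N(\beta):=\{(w,\tau)\mid \tau>0,\ A^T\lambda+s=c,\ Ax=b,\ \|\phi(x,s,\tau)\|\le\beta\tau\}.$$

The search directions come from linearizing the equations $A^T\lambda+s=c$, $Ax=b$, $\phi=0$ and prescribing a relative decrease $\kappa$ of $\tau$. At a point of $\mathcal N(\beta)$, and with $\Delta y:=\Delta x-\Delta s$, this gives

$$A^T\Delta\lambda+\Delta s=0,\qquad A\Delta x=0,\qquad \Delta\tau=-\kappa\tau,\tag{4}$$

$$\Delta x+\Delta s=\frac{y\,\Delta y+4\tau\Delta\tau}{r}-\phi.\tag{5}$$

The predictor system of [5] is the case $\kappa=1$. The corrector system of [5] is the case

$$\kappa=\sigma\,\frac{\psi(\tau)}{\tau\psi'(\tau)},\qquad \sigma\in[\hat\sigma_{\min},\hat\sigma_{\max}]\subset(0,1).$$

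The conditions imposed there on the function $\psi$ include $\psi'>0$ and $\gamma\tau\psi'(\tau)\le\psi(\tau)\le\tau\psi'(\tau)$ on $[0,\tau_0]$, for some $\gamma>0$. Hence $\kappa\in[\gamma\hat\sigma_{\min},\hat\sigma_{\max}]$. We need nothing else about $\psi$, so we allow any $\kappa$ from a fixed compact subinterval of $(0,1)$.

**Algorithm 2.1**

*(S.0) (Initialization)* Choose $\beta>0$, $\rho\in(0,1)$, $0<\kappa_{\min}\le\kappa_{\max}<1$, and $(w^0,\tau_0)\in\mathcal N(\beta)$ with $\phi(x^0,s^0,\tau_0)\le0$. Put $k:=0$.

*(S.1) (Termination)* Stop if $\phi(x^k,s^k,0)=0$.

*(S.2) (Predictor)* Solve (4), (5) at $(w^k,\tau_k)$ with $\kappa=1$, and put $\tilde w^k:=w^k+\Delta w$. Stop if $\phi(\tilde x^k,\tilde s^k,0)=0$. Otherwise, let $j_k$ be the smallest integer $j\ge0$ with

$$\|\phi(\tilde x^k,\tilde s^k,\rho^j\tau_k)\|>\beta\rho^j\tau_k,$$

and put

$$(\hat w^k,\hat\tau_k):=\begin{cases}(w^k,\tau_k)&\text{if }j_k\le1,\\ (\tilde w^k,\rho^{j_k-1}\tau_k)&\text{if }j_k\ge2.\end{cases}$$

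*(S.3) (Corrector)* Solve (4), (5) at $(\hat w^k,\hat\tau_k)$ with some $\kappa=\kappa_k\in[\kappa_{\min},\kappa_{\max}]$. Let $t_k$ be the largest number in $\{1,\rho,\rho^2,\dots\}$ for which

$$(w^{k+1},\tau_{k+1}):=(\hat w^k,\hat\tau_k)+t_k(\Delta w,\Delta\tau)\in\mathcal N(\beta).$$

*(S.4) (Update)* Increase $k$ by one and return to (S.1).

This contains [5, Algorithm 2.1] with termination tolerance zero, which is the setting of the analysis in [5]. When $j_k\ge1$, the index $\ell_k$ used there equals $j_k-1$.

The following lemma is the core of the paper. We use the quantities

$$L:=\beta+2\sqrt n,\qquad \mu=\mu(w,\tau):=1-\|y/r\|_\infty.$$

For $\tau>0$ we have $|y|<r$, and hence $0<\mu\le1$.

**Lemma 2.2** *Let $(w,\tau)\in\mathcal N(\beta)$ and $\kappa\in[0,1]$.*

*(a) The system (4), (5) has a unique solution, and $\|\Delta y\|\le L\tau/\mu$.*

*(b) For every $t\in[0,1]$,*

$$\phi(x+t\Delta x,s+t\Delta s,\tau+t\Delta\tau)=(1-t)\phi-e,\quad\text{where}\quad e\ge0,\quad\|e\|\le\frac{L^2t^2}{2\mu^2}\,\tau.\tag{6}$$

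**Proof.** (a) Equation (5) reads $\Delta x+\Delta s=(y/r)\Delta y+g$ with $g:=-\phi-4\kappa\tau^2/r$. Since $r\ge2\tau$, we have $\|g\|\le L\tau$. By (4), $\Delta x^T\Delta s=-(A\Delta x)^T\Delta\lambda=0$. Thus every solution satisfies

$$\|\Delta y\|=\|\Delta x+\Delta s\|\le(1-\mu)\|\Delta y\|+\|g\|,$$

which is the asserted bound. With $g$ replaced by $0$, the same line gives $\Delta x=\Delta s=0$, and then $\Delta\lambda=0$ because $A$ has rank $m$. So the square linear system for $\Delta w$ is nonsingular.

(b) For $u,h\in\mathbb R^2$ with $u\ne0$, we have

$$0\le\|u+h\|-\|u\|-\frac{u^Th}{\|u\|}\le\frac{\|h\|^2}{2\|u\|}.\tag{7}$$

Indeed, this is a rearrangement of $u^T(u+h)\le\|u\|\,\|u+h\|\le\frac12(\|u\|^2+\|u+h\|^2)$.

Let $e_i$ be the middle term of (7) for $u=(y_i,2\tau)$ and $h=t(\Delta y_i,2\Delta\tau)$. By (3) and (5),

$$x_i+s_i=\phi_i+\|u\|,\qquad t(\Delta x_i+\Delta s_i)=\frac{u^Th}{\|u\|}-t\phi_i.$$

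Adding these equations and subtracting $\|u+h\|$ gives the identity in (6). Finally, $\|u\|\ge2\tau$, part (a) and $4n\le L^2/\mu^2$ yield

$$\|e\|\le\sum_{i=1}^n e_i\le\frac{t^2(\|\Delta y\|^2+4n\tau^2)}{4\tau}\le\frac{L^2t^2}{2\mu^2}\,\tau.\qquad\square$$

We can now read off a stepsize. Put $\alpha:=2\beta(1-\kappa_{\max})/L^2$, and note that $0<\alpha<1$.

**Lemma 2.3** *Algorithm 2.1 is well-defined, and the points $(w^k,\tau_k)$ and $(\hat w^k,\hat\tau_k)$ lie in $\mathcal N(\beta)$. Moreover,*

$$\tau_{k+1}=(1-\kappa_kt_k)\hat\tau_k<\hat\tau_k\le\tau_k\qquad\text{and}\qquad t_k\ge\rho\,\alpha\,\mu(\hat w^k,\hat\tau_k)^2.$$

**Proof.** Assume inductively that $(w^k,\tau_k)\in\mathcal N(\beta)$. Directions exist by Lemma 2.2 (a), and by (4) they preserve the linear equations. If the method does not stop, then $j_k$ is finite: as $j\to\infty$, the left side of the test in (S.2) has a positive limit, while the right side tends to zero. By construction, $(\hat w^k,\hat\tau_k)\in\mathcal N(\beta)$.

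Write $\mu=\mu(\hat w^k,\hat\tau_k)$ and let $0<t\le\alpha\mu^2$. By (6), the norm of $\phi$ after a corrector step of length $t$ is at most

$$(1-t)\beta\hat\tau_k+t(1-\kappa_{\max})\beta\hat\tau_k\le\beta(1-\kappa_kt)\hat\tau_k=\beta(\hat\tau_k+t\Delta\tau).$$

So every such $t$ passes the test in (S.3), and backtracking ends with $t_k\ge\rho\alpha\mu^2$. The formula for $\tau_{k+1}$ follows from (4). $\square$

## 3 Convergence Properties

If Algorithm 2.1 stops, it has found a solution of (2). As in [5], we therefore assume throughout this section that it generates an infinite sequence. We write $y^k,r^k,\phi^k,\mu_k$ for the values of $y,r,\phi,\mu$ at $(w^k,\tau_k)$.

The first two results concern boundedness and are not used in the proof of Theorem 3.3. The idea of obtaining boundedness from the sign of $\phi$ is due to Burke and Xu [1].

**Lemma 3.1** *For all $k$, we have $\phi^k\le0$, $\ \min\{x^k,s^k\}\ge-\beta\tau_k/2$, and*

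$$4(x^k)^Ts^k=4n\tau_k^2+\|\phi^k\|^2-2(r^k)^T|\phi^k|.\tag{8}$$

**Proof.** By (6), a corrector step preserves the inequality $\phi\le0$. With $\kappa=t=1$, (6) also gives $\phi(\tilde x^k,\tilde s^k,0)\le0$. Since $\phi$ decreases in $\tau\ge0$, the predictor step preserves the inequality as well.

The second claim follows from $-\beta\tau_k\le\phi^k\le2\min\{x^k,s^k\}$. For (8), sum the components of $4xs=(\phi+r)^2-y^2=4\tau^2+\phi^2+2r\phi$. $\square$

**Proposition 3.2** *If (2) has a strictly feasible point or a unique solution, then $\{w^k\}$ is bounded.*

**Proof.** Every feasible point $\bar w$ satisfies $(x^k-\bar x)^T(s^k-\bar s)=0$, that is,

$$\bar s^Tx^k+\bar x^Ts^k=(x^k)^Ts^k+\bar x^T\bar s.\tag{9}$$

The right side is bounded above by (8). Suppose that $\|w^k\|\to\infty$ and $w^k/\|w^k\|\to(\xi,\nu,\zeta)\ne0$ on a subsequence. Then Lemma 3.1 and (9) give

$$A\xi=0,\qquad A^T\nu+\zeta=0,\qquad \xi,\zeta\ge0,\qquad \bar s^T\xi+\bar x^T\zeta\le0.$$

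If $\bar w$ is strictly feasible, this forces $\xi=\zeta=0$ and then $\nu=0$, which is impossible. If $\bar w$ solves (2), then $\xi^T\zeta=0$ shows that $\bar w+(\xi,\nu,\zeta)$ is a second solution. $\square$

We come to the main theorem. Its last assertion is [5, Theorem 3.3].

**Theorem 3.3** *With $\delta:=\rho\,\alpha\,\kappa_{\min}>0$, we have*

$$\tau_{k+1}\le\max\{\rho,\,1-\delta\mu_k^2\}\,\tau_k\qquad\text{for all }k.\tag{10}$$

*Consequently, $\tau_k\to0$ or $\|x^k-s^k\|\to\infty$. In particular, $\tau_k\to0$ whenever $\{w^k\}$ has an accumulation point.*

**Proof.** If $j_k\ge2$, then $\tau_{k+1}<\hat\tau_k\le\rho\tau_k$. Otherwise the corrector starts from $(w^k,\tau_k)$, and Lemma 2.3 gives $\tau_{k+1}\le(1-\delta\mu_k^2)\tau_k$. This proves (10).

If the decreasing sequence $\{\tau_k\}$ has a limit $\tau_*>0$, then $\tau_{k+1}/\tau_k\to1$, so $\mu_k\to0$ by (10). Since

$$1-\mu_k\le\frac{\|y^k\|_\infty}{\sqrt{\|y^k\|_\infty^2+4\tau_*^2}},$$

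it follows that $\|y^k\|_\infty\to\infty$. $\square$

**Corollary 3.4** *If $w^*$ is an accumulation point of $\{w^k\}$, then $w^*$ solves (2).*

**Proof.** By Theorem 3.3, $\|\phi^k\|\le\beta\tau_k\to0$. By continuity, $w^*$ satisfies $\phi(x^*,s^*,0)=0$ and the linear equations in (2). $\square$

We turn to the rate of convergence. In [5, Theorem 3.5], which refers to [1] for the proof, it is also assumed that $\beta>2\sqrt n$ and that $\{w^k\}$ converges. Neither assumption is needed. As in [1, 5], the argument rests on a nonsingular limiting matrix. We use the Goldman-Tucker theorem [13, Theorem 2.4]: if (2) is solvable, then it has a solution with $x+s>0$.

**Theorem 3.5** *Suppose that (2) has a unique solution $w^*$. Then $w^k\to w^*$, and there are constants $q\in(0,1)$ and $C>0$ such that*

$$\tau_{k+1}\le q\,\tau_k\qquad\text{and}\qquad\tau_{k+1}\le C\tau_k^2\qquad\text{for all }k.$$

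**Proof.** The three preceding results give $w^k\to w^*$ and $\tau_k\to0$. By the Goldman-Tucker theorem, $|y^*|=x^*+s^*>0$. For $d\in\mathbb R^n$, consider the square linear system

$$A^T\lambda+s=c,\qquad Ax=b,\qquad x+s=d\,(x-s).\tag{11}$$

Adding $x+s=\phi+(y^2+4\tau^2)/r$ to (5), with $\Delta\tau=-\tau$, shows that $\tilde w^k$ solves (11) for $d=d^k:=y^k/r^k$.

For $d=d^*:=y^*/|y^*|$, the last block of (11) says that $s_i=0$ where $x_i^*>0$, and $x_i=0$ where $s_i^*>0$. So $w^*$ solves this system, and any solution sufficiently close to $w^*$ solves (2) and hence equals $w^*$. A square linear system with an isolated solution is nonsingular. The solution of (11) is therefore a Lipschitz function of $d$ near $d^*$.

For large $k$, the vectors $d^k$ and $d^*$ have the same signs. Since $r^k\to|y^*|>0$, we get

$$|d^k-d^*|=1-|d^k|\le1-(d^k)^2=4\tau_k^2/(r^k)^2=O(\tau_k^2).$$

Hence $\tilde w^k-w^*=O(\tau_k^2)$. The function $\phi$ is Lipschitz continuous, and

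$$|\phi(x^*,s^*,\theta)|=\sqrt{(y^*)^2+4\theta^2}-|y^*|\le2\theta^2/|y^*|\qquad(\theta\ge0).$$

With $\theta_k:=\rho^{j_k}\tau_k\le\tau_k$, Step (S.2) now gives

$$\beta\rho\,\tau_{k+1}\le\beta\rho\,\hat\tau_k\le\beta\theta_k<\|\phi(\tilde x^k,\tilde s^k,\theta_k)\|=O(\tau_k^2).$$

This is the quadratic estimate. The ratios $\tau_{k+1}/\tau_k$ are all below one and tend to zero, so their supremum $q$ is below one. $\square$

Our last result is not contained in [5]. It determines when $\tau_k\to0$, whether or not the iterates have an accumulation point.

**Proposition 3.6** *We have $\tau_k\to0$ if and only if (2) has a solution.*

**Proof.** Let $\tau_k\to0$. By Lemma 3.1, the vectors $x^k+\beta\tau_k/2$ and $s^k+\beta\tau_k/2$ are nonnegative. Hence $b$ and $c$ lie in the closures of the cones $A\mathbb R^n_+$ and $A^T\mathbb R^m+\mathbb R^n_+$, respectively. These cones are finitely generated and therefore closed. So (1) and its dual are feasible, and (2) is solvable by linear programming duality.

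Conversely, let $\bar w$ solve (2), and suppose that $\tau_k\to\tau_*>0$. For large $k$ we then have $j_k\le1$ and $\tau_k-\tau_{k+1}\ge\kappa_{\min}\tau_*t_k$. So we can choose $k_0$ such that $j_k\le1$ for $k\ge k_0$ and $\sum_{k\ge k_0}t_k\le\frac12$. By (9) and Lemma 3.1, $(x^k)^Ts^k$ is bounded below. Thus $(r^k)^T|\phi^k|$ is bounded, by (8). Fix an index $i$ and distinguish two cases.

(a) Suppose that $\phi_i^l<0$ for some $l\ge k_0$. Then (6) gives $|\phi_i^k|\ge|\phi_i^l|\prod_{p=l}^{k-1}(1-t_p)\ge|\phi_i^l|/2$ for all $k\ge l$. Hence $r_i^k$ is bounded, and so is $y_i^k$.

(b) Otherwise $\phi_i^k=0$ for all $k\ge k_0$, so $e_i=0$ in each of these corrector steps. Equality on the left of (7) makes $(y_i^{k+1},2\tau_{k+1})$ parallel to $(y_i^k,2\tau_k)$. Hence $y_i^k/\tau_k$ is constant for $k\ge k_0$.

Thus $\{y^k\}$ is bounded, contradicting Theorem 3.3. $\square$

## 4 Concluding Remarks

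Lemma 2.2 yields the solvability of the Newton systems, the finiteness of the corrector line search, the sign of the residual, and the global convergence theorem of [5]. The function $\psi$ enters only through the two bounds on $\kappa_k$, so any other update rule that respects such bounds has the same convergence properties. Although the constant in (10) is explicit, this estimate does not give polynomial complexity, since $\mu_k$ can be of order $\tau_k^2$. A different smoothing method with a polynomial bound is given in [4].
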